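# A Short Proof of Minimaxity for Scale Mixtures of Normals with Unknown Scale

Claude

*Autonomous unpublished manuscript*

## Abstract

An earlier note extended the minimax estimators of Berger (1975), for scale mixtures of normals in dimension $p\ge3$, to an unknown scale estimated independently by a multiple of $c_1\chi^2_m+c_2\chi^2_n$. We give a short, self-contained proof of its main theorem that uses no integration by parts and no derivative of the shrinkage function. Under the same moment and monotonicity assumptions, the proof covers any independent scale estimate whose positive part has a finite, nonzero second moment, and it gives the best constant. No shrinkage is applied when the estimate is not positive.

For $c_2\ge0$ the earlier theorem follows in full. For $c_2<0$ its printed constant is false in general. We give a counterexample, the exact condition for its validity, and a corrected constant.

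## 1. Introduction

This note concerns Theorem 2.1 of the source note, cited as [N]. A vector $z\in\mathbb R^p$, $p\ge3$, is observed, with

$$z\mid v\sim N_p(\theta,\tau^2v\Sigma),\qquad v\sim F. \tag{1.1}$$

The positive definite matrix $\Sigma$ and the distribution $F$ on $(0,\infty)$ are known, while $\theta$ and $\tau^2>0$ are not. We also observe an estimate $w$ of $\tau^2$, independent of $z$, such that the law of $w/\tau^2$ is free of the parameters. In [N] this law is that of a linear combination of two independent chi-squares.

For known scale the result is due to Strawderman (1974) in the spherical case and to Berger (1975) in general. The proof in [N] imports three pages of Berger's calculation. It then differentiates with respect to $w$ and integrates by parts against chi-square densities, separately for $0\le c_2\le c_1$, $c_2>c_1$ and $c_2<0$.

The shortest known-scale argument I know is indicated in Brandwein and Strawderman (2012, Example 3.2). It applies Stein's (1981) lemma given $v$, followed by a monotonicity argument in $v$, and a further argument is needed to handle $w$. Brandwein and Strawderman (1991) allow an independent scale estimate in estimators $z+awg(z)$. These are linear in $w$, so only two moments of $w$ matter there, and I claim no novelty for the use of a moment ratio. Normal mixtures with unknown variance are also treated by Bravo and MacGibbon (1988), whose text I have not been able to consult.

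The simplification here is to treat $v$ and $w$ together. The relevant factor in the risk difference changes sign at a single value of the ratio $v/w$, so inside the shrinkage function this ratio may be replaced, pointwise, by that value. What remains is a quadratic in $w$, and one covariance inequality finishes the proof. There is no need for Berger's calculation, a weak differentiability check, a chi-square identity, or a separate monotonicity argument for $w$.

The ingredients are classical. Comparison at a sign change is the device of Baranchik (1970), who applied it to one chi-square variable in the normal model. The covariance step in $v$ goes back to Strawderman and Berger. The two parts of Lemma 2.1, proved directly below, are a radial form of Stein's identity and an elementary case of Anderson's (1955) inequality.

Section 2 proves the main theorem. Section 3 applies the same comparison to the other densities considered in [N], and Section 4 examines the constant printed there for $c_2<0$.

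## 2. Minimax Estimators

For a known positive definite matrix $Q$, the loss is

$$L(\delta)=(\delta-\theta)'Q(\delta-\theta)/\tau^2 . \tag{2.1}$$

For $w>0$ the estimators are

$$\delta_h(z,w)=z-h\!\left(\frac{z'\Sigma^{-1}Q^{-1}\Sigma^{-1}z}{w}\right)Q^{-1}\Sigma^{-1}z, \tag{2.2}$$

where $h:(0,\infty)\to[0,\infty)$ satisfies

$$\text{(i) } h \text{ is nonincreasing},\qquad \text{(ii) } r(u)=uh(u)\text{ is nondecreasing}. \tag{2.3}$$

In [N], $h$ is also finite at $0$, hence bounded, and the estimator is left undefined for $w\le0$. We put $\delta_h=z$ on that event. Let $E_0$ denote expectation at $\theta=0$, $\tau=1$, and write

$$s=\max(w,0)/\tau^2,\qquad \xi_*=\frac{Es^2}{Es},\qquad r_1=\sup_{u>0}r(u),\qquad M=E_0(z'\Sigma^{-1}z)^{-1}.$$

**Theorem 2.1.** *In the model of Section 1, let $E_0z'z$ and $E_0(z'z)^{-1}$ be finite, let $0<Es^2<\infty$, and let $h$ satisfy (2.3).*

*(a) If $\xi\ge\xi_*$ and*

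$$0<r_1\le\frac{2}{\xi M}, \tag{2.4}$$

*then the risk of $\delta_h$ nowhere exceeds that of $z$, and $\delta_h$ is minimax. If moreover $h$ is bounded and $w$ has a density, as in [N], the risk is everywhere strictly smaller.*

*(b) If $w/\tau^2=c_1w_1+c_2w_2$ with $c_1>0$ and independent $w_1\sim\chi^2_m$, $w_2\sim\chi^2_n$, then one may take*

$$\xi=\begin{cases}c_1m+c_2n+2\max(c_1,c_2)&\text{if }c_2\ge0,\\ c_1\max(m+2,\,4)&\text{if }c_2<0.\end{cases} \tag{2.5}$$

*(c) If $0<\xi<\xi_*$, some bounded $h$ satisfying (2.3) and (2.4) gives an estimator that is not minimax.*

We use Chebyshev's covariance inequality: $E[A(Y)B(Y)]\ge EA(Y)\,EB(Y)$ for nondecreasing $A,B$, whenever these expectations are finite. It follows by expanding $E[(A(Y)-A(\tilde Y))(B(Y)-B(\tilde Y))]\ge0$, where $\tilde Y$ is an independent copy of $Y$. We also need two facts about the normal distribution.

**Lemma 2.1.** *Let $x=\mu+N$ with $N\sim N_p(0,I)$, $p\ge3$, and let $q=q(x)=\sum d_ix_i^2$ with all $d_i>0$. Let $b>0$, and let $h$ satisfy (2.3) with $r_1<\infty$. Then*

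*(a) $E[N'x\;r(bq)/q]\ge(p-2)E[r(bq)/q]$, with equality if $r$ is constant;*

*(b) $Eh(bq)$ is nonincreasing in each $|\mu_i|$.*

PROOF. The density of $x$ is at most $1$ and $|x|^{-2}$ is locally integrable. Also $2|N'x|/q\le |N|^2+|x|^2/q^2$. Hence

$$E(1/q)\ \text{ and }\ E(|N'x|/q)\ \text{ are bounded uniformly in }\mu. \tag{2.6}$$

(a) Put $g(x)=r(bq(x))/q(x)$, and let $\phi_p$ be the density of $N$. By (ii), $t^2g(tx)=r(bt^2q)/q$ is nondecreasing in $t>0$, and it is constant in $t$ if $r$ is constant. The same is then true of

$$t^2Eg(tx)=t^{2-p}\int g(y)\,\phi_p(y/t-\mu)\,dy .$$

The derivative of the right side at $t=1$ is $E[g(x)(N'x-(p-2))]$, which proves (a). Differentiation under the integral is valid because, for $\frac12\le t\le2$, the differentiated integrand is bounded by a constant times $|y|^{-2}e^{-|y|^2/16}$.

(b) For $t,\mu_i\ge0$, the derivative of $P(|\mu_i+N_i|\le t)$ in $\mu_i$ is $\phi_1(t+\mu_i)-\phi_1(t-\mu_i)\le0$. Thus $x_i^2$ increases stochastically with $|\mu_i|$. Condition on the other coordinates and use (i). Q.E.D.

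PROOF OF THEOREM 2.1. (a) The moment assumptions say that $Ev$ and $Ev^{-1}$ are finite, and $M=Ev^{-1}/(p-2)$. Choose an orthogonal $O$ with $O\Sigma^{-1/2}Q^{-1}\Sigma^{-1/2}O'=\operatorname{diag}(d_i)$, and put

$$\eta=\frac{O\Sigma^{-1/2}\theta}{\tau},\qquad x=\frac{O\Sigma^{-1/2}z}{\tau\sqrt v}=\frac{\eta}{\sqrt v}+N,\qquad q=\sum d_ix_i^2 .$$

Here $N\sim N_p(0,I)$. The risk depends only on the law of $(z,w)$, so we may take $N,v,s$ independent. The argument of $h$ in (2.2) is $vq/s$, and expanding (2.1) gives

$$L(z)-L(\delta_h)=\frac{s\,r(vq/s)}{q}\left(2N'x-\frac sv\,r(vq/s)\right). \tag{2.7}$$

Expressions with a factor $s$ are read as $0$ when $s=0$. Let $\Delta$ be the expectation of (2.7). All expectations below are finite, by (2.6) and the finiteness of $Es^2$ and $Ev^{-1}$.

Set $a=r_1/(2(p-2))$. For $s>0$ we have the pointwise inequality

$$\left(1-\frac{as}{v}\right)\bigl(r(vq/s)-r(aq)\bigr)\ge0, \tag{2.8}$$

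because both factors are nonnegative if $v/s\ge a$ and nonpositive otherwise. Also, $H(v)=E[h(aq)\mid v]$ is nondecreasing in $v$, by Lemma 2.1(b) with $\mu=\eta/\sqrt v$. Therefore

$$
\begin{aligned}
\Delta&\ge 2(p-2)\,E\left[s\Bigl(1-\frac{as}{v}\Bigr)\frac{r(vq/s)}{q}\right]
&&\text{by Lemma 2.1(a) given }(v,s)\text{, and }r\le r_1\\
&\ge 2(p-2)\,E\left[s\Bigl(1-\frac{as}{v}\Bigr)\frac{r(aq)}{q}\right]
&&\text{by (2.8)}\\
&= r_1\,(Es)\,E\left[\Bigl(1-\frac{a\xi_*}{v}\Bigr)H(v)\right]
&&\text{since }s\text{ is independent of }(v,q)\\
&\ge r_1\,(Es)\Bigl(1-\frac{r_1\xi_*M}{2}\Bigr)EH(v)
&&\text{by Chebyshev's inequality.}
\end{aligned}\tag{2.9}
$$

The last line is nonnegative by (2.4), so $\Delta\ge0$.

For minimaxity, take $\tau=1$ and the prior $\theta\sim N_p(0,k\Sigma)$. Even if $v$ is revealed, the Bayes risk is $\operatorname{tr}(Q\Sigma)E[kv/(k+v)]$. As $k\to\infty$ this tends to $\operatorname{tr}(Q\Sigma)Ev$, the constant risk of $z$. So $z$ is minimax, and hence so is $\delta_h$.

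If $h$ is bounded, then $r(0+)=0<r_1$. A nonconstant monotone $r$ cannot satisfy $r(bu)=r(au)$ for almost all $u$ unless $b=a$, as iteration shows. If $w$ has a density, then $v\ne as$ almost surely. Since $q$ has a positive density on $(0,\infty)$ given $(v,s)$, (2.8) is then strict with positive probability, and $\Delta>0$.

(b) We only have to check that $\xi_*\le\xi$.

*Case (i): $c_2\ge0$.* Here

$$\xi_*=Es+\frac{\operatorname{Var}s}{Es}=c_1m+c_2n+2\,\frac{c_1^2m+c_2^2n}{c_1m+c_2n}\le c_1m+c_2n+2\max(c_1,c_2).$$

*Case (ii): $c_2<0$.* Put $t=-c_2w_2/c_1$, so that $s=c_1(w_1-t)_+$, and put $k=\max(m+2,4)$. The ratio $E[s^2\mid w_2]/(c_1E[s\mid w_2])$ is the mean of the density proportional to

$$y(y+t)^{m/2-1}e^{-y/2},\qquad y>0 .$$

Up to a constant, this is the $\chi^2_k$ density times a nonincreasing function, namely $(1+t/y)^{m/2-1}$ if $m\ge2$ and $(y+t)^{-1/2}$ if $m=1$. By Chebyshev's inequality its mean is at most $k$. Thus $E[s^2\mid w_2]\le c_1kE[s\mid w_2]$, and averaging gives $\xi_*\le c_1k$.

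(c) Take $\theta=0$ and $h(u)=r_1/u$ with $r_1=2/(\xi M)$. Then $r$ and $H$ are constant, so every step of (2.9) is an equality, and $\Delta<0$. By dominated convergence in (2.7), $\Delta<0$ also for $h(u)=\min(k,r_1/u)$ with $k$ large. Q.E.D.

## 3. Other distributions

Inequality (2.8) also yields Theorem 3.1 of [N], with the constants (2.5) and without its regularity conditions. Keep the assumptions on $w$, but replace (1.1) by the density

$$\tau^{-p}|\Sigma|^{-1/2}f\bigl((z-\theta)'\Sigma^{-1}(z-\theta)/\tau^2\bigr),\qquad p\ge3.$$

Write $G(t)=\int_t^\infty f(u)\,du$.

**Theorem 3.1.** *Suppose that $E_0z'z<\infty$, that $0<Es^2<\infty$, and that $G\ge cf$ almost everywhere for some $c>0$. If $r$ is nonnegative and nondecreasing with $0<r_1\le(p-2)c/\xi_*$, then the risk of $\delta_h$ nowhere exceeds that of $z$, and $\delta_h$ is minimax.*

PROOF. Use the coordinates of Section 2 with $v=1$, so that $N=x-\eta$ has density $f(|N|^2)$. Identity (2.7) still holds. Since $G'=-f\ge-G/c$ almost everywhere, $e^{t/c}G(t)$ is nondecreasing. Hence $G$ is bounded and $f$ is essentially bounded, so (2.6) holds as before. Moreover $\int G(|y|^2)\,dy=2E|N|^2/p<\infty$.

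For a unit vector $e$, let $K(\rho)=\rho^{p-2}G(|\rho e-\eta|^2)$. This function is nonnegative and locally Lipschitz. It vanishes at $0$, and also at $\infty$ because $t^{p/2-1}G(t)\le\int_t^\infty u^{p/2-1}f(u)\,du\to0$. At $x=\rho e$, with $f$ and $G$ evaluated at $|N|^2$, we have almost everywhere

$$-K'(\rho)=\rho^{p-3}\bigl[2N'x\,f-(p-2)G\bigr].$$

By the preceding bounds this is integrable in $\rho$ for almost every $e$.

Fix $s>0$. The function $R(\rho)=r(\rho^2q(e)/s)$ is bounded and nondecreasing, so $-\int RK'\,d\rho=\int K\,dR\ge0$. Divide by $q(e)$, integrate over $e$, and use $G\ge cf$. This gives

$$E[\,2N'x\;r(q/s)/q\mid s\,]\ge(p-2)c\,E[\,r(q/s)/q\mid s\,].$$

Now put $a=r_1/((p-2)c)$. By (2.7) and (2.8) with $v=1$,

$$\frac{\Delta}{(p-2)c}\ge E\left[s(1-as)\frac{r(q/s)}q\right]\ge (Es)(1-a\xi_*)\,E\frac{r(aq)}q\ge0 .$$

Finally, in a location family on $\mathbb R^p$ with finite second moments, the best translation-equivariant estimator is minimax under quadratic loss (Kiefer, 1957). For fixed $\tau$ that estimator is $z$, and $w$ only provides independent randomization. The risk of $z$ does not depend on $\tau$, so $z$ is minimax in the full problem, and hence so is $\delta_h$. Q.E.D.

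## 4. Remarks

**The printed constant for $c_2<0$.** In this case [N] states its theorem with

$$\xi_{\mathrm N}=c_1m+c_2n+\frac{4c_1^2-c_2n}{2c_1}=c_1(m+2)+c_2n\Bigl(1-\frac1{2c_1}\Bigr).$$

That statement is false in general, however the estimator is defined for $w\le0$. Take $p=4$, $\Sigma=Q=I$, $v\equiv1$, $m=n=2$, $c_1=5$ and $c_2=-9/2$. Then $w$ is unbiased for $\tau^2$, $M=1/2$ and $\xi_{\mathrm N}=11.9$, so the printed condition permits $r_1=1/3$.

At $\theta=0$, $\tau=1$, the variable $w$ is a difference of independent exponentials with means $10$ and $9$. So $P(w>0)=10/19$, and given $w>0$ it is exponential with mean $10$. For $h(u)=1/(3u)$, the event $w>0$ alone contributes to the risk

$$E\left[|z|^2-\frac{2w}3+\frac{w^2}{9|z|^2};\ w>0\right]=\frac{10}{19}\left(4-\frac{20}3+\frac{100}9\right)=\frac{40}9 .$$

This exceeds $4$, the risk of $z$. By Fatou's lemma, the bounded function $h(u)=\min(k,1/(3u))$ also gives risk above $4$ when $k$ is large.

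With $\delta_h=z$ on $\{w\le0\}$ and $\xi_{\mathrm N}>0$, Theorem 2.1(a) and (c) show that the printed statement holds exactly when $\xi_{\mathrm N}\ge\xi_*$. Under this convention it has therefore been proved whenever it is true. By (2.5), this includes all cases with $m\ge2$ and $c_1\le1/2$.

The discrepancy comes from the line after (2.17) in [N], which carries an extra factor $1/(2c_1)$. Without that factor the calculation there leads to $c_1(m+2)$, which agrees with (2.5) for $m\ge2$.

**Other scale estimates.** Section 4 of [N] proposes extensions to laws of $w$ that admit an integration by parts formula. Theorem 2.1 needs no such formula. For the example given there, $s=\mu(n-2)/\chi^2_n$ with $\mu>0$ and $n>4$, the first two moments give $\xi_*=\mu(n-2)/(n-4)$.

## References

[N] The source note, on generalizations of Berger (1975) to an unknown scale parameter. Its author and title do not appear in the copy used.

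Anderson, T. W. (1955). The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proc. Amer. Math. Soc.* **6**, 170–176.

Baranchik, A. J. (1970). A family of minimax estimators of the mean of a multivariate normal distribution. *Ann. Math. Statist.* **41**, 642–645.

Berger, J. (1975). Minimax estimation of location vectors for a wide class of densities. *Ann. Statist.* **3**, 1318–1328.

Brandwein, A. C. and Strawderman, W. E. (1991). Generalizations of James–Stein estimators under spherical symmetry. *Ann. Statist.* **19**, 1639–1650.

Brandwein, A. C. and Strawderman, W. E. (2012). Stein estimation for spherically symmetric distributions: recent developments. *Statist. Sci.* **27**, 11–23.

Bravo, G. and MacGibbon, B. (1988). Improved shrinkage estimators for the mean vector of a scale mixture of normals with unknown variance. *Canad. J. Statist.* **16**, 237–245.

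Kiefer, J. (1957). Invariance, minimax sequential estimation, and continuous time processes. *Ann. Math. Statist.* **28**, 573–601.

Stein, C. (1981). Estimation of the mean of a multivariate normal distribution. *Ann. Statist.* **9**, 1135–1151.

Strawderman, W. E. (1974). Minimax estimation of location parameters for certain spherically symmetric distributions. *J. Multivariate Anal.* **4**, 255–264.
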